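\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\fam}{\mathcal{A}}
\newcommand{\net}{\mathcal{R}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Finding stationary points of stochastic convex problems\\ without randomization}
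\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An empirical minimizer of a non-smooth convex loss can have only large population subgradients, at every sample size. The known remedies perturb the problem with continuously distributed noise, and we show that finitely many linear perturbations cannot replace this noise. We then prove that randomness is nonetheless unnecessary. A deterministic rounding procedure turns any empirical solution in $\R^d$ into a point with population stationarity residual $\widetilde O(\sqrt{d/n})$. The guarantee is distribution-free, has sub-Gaussian tails, needs only a second moment of the Lipschitz constant, and extends to maximal monotone operators. It follows from a combinatorial fact about arbitrary bounded monotone operators: over all subsets and all reweightings of $n$ operators, the procedure has only $n^{\widetilde O(d)}$ possible outputs. On these outputs, subdifferentials converge uniformly.
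\end{abstract}

\section{Introduction}

Let $\{\ell_z\}_{z\in\mathcal Z}$ be convex functions on $\R^d$, let $F_P(x)=\E_P[\ell_Z(x)]$, and let $X\subset\R^d$ be a non-empty closed convex set with normal cone $N_X$. Areces, Duchi, and Sommers~\cite{ADS1} pose the problem of using an i.i.d.\ sample $Z_1,\dots,Z_n$ from $P$ to make the \emph{stationarity residual}
\begin{equation}\label{eq:res}
\res_P(x):=\dist\bigl(0,\partial F_P(x)+N_X(x)\bigr)
\end{equation}
small. The residual is discontinuous in $x$, so neither a small optimality gap nor proximity to a minimizer controls it. Two examples suggest what a solution might look like and why it is hard to find.

\begin{example}\label{ex:median}
For $\ell_z(x)=|x-z|$ on $\R$, the lower sample median has residual of order $n^{-1/2}$. Up to a logarithm, counting explains this. The median of any subset of $2n$ observations is one of those observations, so the estimator has at most $2n$ possible values on a double sample, and a union bound over them is cheap.
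\end{example}

\noindent For general losses, an exact empirical minimizer may identify the entire sample. One would like to erase this information by rounding.

\begin{example}\label{ex:grid}
No fixed grid will do. If every loss equals $\norm{x-\theta}$, then every $x\ne\theta$ has residual $1$. If every loss equals $(\norm{x}-1)_+-x_1/2$ on $\R^2$, then the nearly stationary points form a circular arc. We may round one coordinate, but must then solve for the other exactly.
\end{example}

The data must therefore decide which coordinates to round and how finely, and those decisions reveal information in turn. We show how to make them so that $\widetilde O(d)$ bits describe the result. This gives a deterministic, permutation-invariant estimator with
\[
\res_P(\widehat x_n)=\widetilde O\bigl(\sqrt{d/n}\bigr)
\]
for every family of $1$-Lipschitz convex losses, every compact $X$, and every $P$. Here $\widetilde O$ hides logarithms in $n$ and $d$ only. Nothing depends on smoothness, conditioning, or the diameter of $X$.

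\subsection{Motivation}

For quantile losses, the residual~\eqref{eq:res} bounds the coverage error of a prediction set, including coverage weighted by features of the covariates~\cite{ADS1,GCC}. Randomization is unwelcome in such applications, because two analysts with the same calibration data report different sets. Areces et al.~\cite[Sec.~5]{ADS1} identify removing their random resampling as a natural strengthening of their theorem. They also point to the difficulty of correcting a regularized empirical minimizer so that it becomes stationary. Our procedure does both.

There is a structural question as well. The existing arguments for general losses control the Lebesgue measure of the good perturbations, and say nothing about any particular one. They leave open whether a continuum of randomness is essential to learning stationary points. We find that the counting in Example~\ref{ex:median} extends to all convex losses.

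\subsection{Setting and related work}

\subsubsection{Monotone operators}

As in~\cite{ADS1}, we work with maximal monotone operators $A_z:\R^d\rightrightarrows\R^d$, of which $A_z=\partial\ell_z$ is the main example. We write $A_P(x)$ for the Aumann integral of $A_Z(x)$ and $P_n$ for the empirical distribution, and we extend~\eqref{eq:res} by $\res_P(x)=\dist(0,A_P(x)+N_X(x))$.

Norms are Euclidean, $\ball$ is the closed unit ball, and $B(x,r)=x+r\ball$. A compact convex set $K$ has support function $h_K(v)=\max_{y\in K}\ip{y}{v}$ and width $h_K(v)+h_K(-v)$ along a unit vector $v$. We use the standard identities $h_{A_P(x)}=\E[h_{A_Z(x)}]$ and, for the Hausdorff distance, $d_H(K,K')=\max_{\norm v=1}|h_K(v)-h_{K'}(v)|$. The letter $C$ denotes numerical constants. Following~\cite{ADS1,ADS2}, we take events defined by the sample to be measurable, which is automatic for discrete $P$.

\subsubsection{Uniform laws}

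Tian and Royset~\cite{TR} show that $\sup_x d_H(\partial F_{P_n}(x),\partial F_P(x))$ need not tend to zero, even for Lipschitz convex losses on $\R^2$. Uniform laws hold under further structure, such as differentiability of $F_P$~\cite{SX} or finite VC dimension~\cite{Ruan}; see also~\cite{TR2}. Without such structure one has graphical convergence~\cite{DD}, which gives only proximity to a nearly stationary point. We leave the losses unrestricted and instead restrict the points over which the supremum is taken.

\subsubsection{Randomized guarantees}

The paper~\cite{ADS1} proves consistency, without a rate, for proximal steps from uniformly random centers. The closest result to ours is the sequel~\cite{ADS2}. It adds a linear tilt with a Laplace-type density to regularized empirical minimization, and obtains expected residual $O(b\sqrt{d/n})$ for operators bounded by $b$. It also gives a lower bound of order $\min\{1,\sqrt{\log(d/n)/n}\}$ for $d\ge e^2n$ and $b=1$. We match the upper bound up to logarithms with no randomness. Our bound also holds with high probability, covers unbounded Lipschitz constants, and replaces $b$ in the leading term by a directional standard deviation, which can be smaller by a factor $\sqrt d$.

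Several devices in the proof are borrowed. Symmetrization over sample-dependent classes appears in~\cite{SBWA,CEHS}. Our approximate monotonicity inequalities are those of the enlargements of~\cite{BIS}. Pivoting to increase a determinant is familiar from rank-revealing factorizations~\cite{GE}, and naming a number by the position of a differing bit recalls deterministic coin tossing~\cite{CV}. Counting objects by showing that one random experiment produces each of them is Karger's method~\cite{Karger}.

\subsection{Finitely many tilts do not suffice}

One might try to derandomize~\cite{ADS2} by drawing the tilt from a fine grid, by extracting random bits from the data, or by validating many fixed tilts on a second sample. The next proposition rules out all three. It uses the spherical caps of~\cite[Sec.~1.3]{ADS1}, which build on~\cite{TR}.

\begin{proposition}\label{prop:tilts}
For every $n$ and every non-empty finite $\mathcal U\subset\frac18\ball\subset\R^2$, there are $3$-Lipschitz convex losses on $X=\R^2$ and a finitely supported $P$ with the following property. For every sample of size $n$, every $u\in\mathcal U$, and every $\alpha\in[0,\frac18]$, the minimizer of $F_{P_n}(x)-\ip ux+\frac\alpha2\norm x^2$ has population residual at least $\frac14$.
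\end{proposition}

\begin{proof}
Let $P$ be uniform on $\{1,\dots,8n|\mathcal U|\}$. Set $a_z=(\frac12,\frac18(n+1)^{-z})$ and $g_z(x)=(\norm x-1)_+-\ip{a_z}{x}$. If $\bar a$ is the sample mean of the $a_z$, then $\frac38\le\norm{\bar a+u}\le\frac34$. The tilted problem for the losses $g_z$ therefore has the unique minimizer $p=(\bar a+u)/\norm{\bar a+u}$, whatever $\alpha$ is.

Let $\mathcal P$ be the finite set of these minimizers. Let $T(p)$ be the set of $z$ that occur in some sample producing $p$. The pair $(p,u)$ determines $\bar a$, which determines the sample up to order, so $|T(p)|\le n|\mathcal U|$. Choose $\gamma<1$ larger than every inner product of distinct points of $\mathcal P$, and define
\[
\ell_z(x)=g_z(x)+\max_{p\in\mathcal P:\,z\notin T(p)}\bigl(\ip px-\gamma\bigr)_+,
\]
where an empty maximum is zero. The added terms are nonnegative. For $z$ in a sample producing $p$ they vanish near $p$, so $p$ remains the unique minimizer. For a fraction at least $\frac78$ of all $z$, the added term has gradient $p$ at $p$. Hence every $g\in\partial F_P(p)$ satisfies $\ip gp\ge\frac78-\frac58$.
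\end{proof}

\section{The main result}

For a failure probability $\xi\in(0,1)$, write
\[
\Delta:=d\log(2d)\log(2nd)+\log(1/\xi).
\]
We begin with the consequence of our results for convex minimization.

\begin{corollary}\label{cor:convex}
Let $X$ be compact and convex. Let each $\ell_z$ be convex and $L(z)$-Lipschitz on $\R^d$, with $\E_P[L(Z)^2]\le s^2$. There is a deterministic, permutation-invariant estimator $\widehat x_n$, depending on $s$ and $\xi$ but not on $P$, such that with probability at least $1-\xi$,
\[
\dist\bigl(0,\partial F_P(\widehat x_n)+N_X(\widehat x_n)\bigr)\le Cs\sqrt{\Delta/n}.
\]
\end{corollary}

\subsection{A counting theorem for monotone operators}

The main theorem involves no probability. A \emph{unit operator} is a maximal monotone operator on $\R^d$ whose values lie in $\ball$.

\begin{theorem}\label{thm:main}
Let $M\ge2^{10}d^2$ be a power of two. To each finite set $\fam$ of unit operators one can assign a set $\net_M(\fam)\subset\R^d$ so that the following hold.
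\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every convex combination $A$ of members of $\fam$ and every $u$ in the range of $A$, some $\widehat x\in\net_M(\fam)$ satisfies $\dist(u,A(\widehat x))\le1/M$.
\item If $\fam\subset\fam'$, then $\net_M(\fam)\subset\net_M(\fam')$.
\item If $|\fam|<M$, then $\log|\net_M(\fam)|\le Cd\log(2d)\log M$.
\end{enumerate}
\end{theorem}

The set $\net_M(\fam)$ consists of the possible outputs of the procedure in Section~\ref{sec:proof}. We call the point that this procedure returns in part (i) the \emph{rounded solution} for $(A,u)$. The count in part (iii) is sharp up to the factor $C\log(2d)$: when $A$ is the projection onto $\ball$, part (i) alone forces $M^d$ points.

The difficulty lies in part (ii). A procedure that sees only $\fam$ must land in a small set determined by $\fam'$, simultaneously for all the larger families $\fam'$ that it has not seen. This property allows symmetrization, and so restores the uniform law that fails on $\R^d$.

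\begin{theorem}\label{thm:uniform}
Let $\{A_z\}$ be unit operators, let $M>2n$ be as in Theorem~\ref{thm:main}, and put $\net_n=\net_M(\{A_{Z_1},\dots,A_{Z_n}\})$. Let $f_1,\dots,f_m:\R^d\times\mathcal Z\to[-b,b]$ satisfy $\Var f_j(x,Z)\le\sigma^2$ for all $x$ and $j$. Then with probability at least $1-\xi$,
\[
\max_{x\in\net_n}\max_{j\le m}\bigl|(P_n-P)f_j(x,\cdot)\bigr|\le10\sigma\sqrt{\frac tn}+\frac{6bt}{n},
\qquad t=Cd\log(2d)\log M+\log\frac{6m}{\xi}.
\]
\end{theorem}

The functions $f_j$ need no regularity in $x$ and no relation to the operators. They may be support functions of subdifferentials, for instance, or coverage indicators.

\subsection{Proof sketch}

The procedure maintains an approximate solution, a shrinking ball around it, and a set of fixed coordinates. Suppose that the values of the operator on a small ball, projected onto the free coordinates, surround the target. Then the operator confines the solution to the vicinity of that ball. Adding operators only enlarges this projected set, so any larger family confines the solution too, and no rounding is needed at that scale. We round when this confinement begins to fail. There are four steps.

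\begin{enumerate}[label=(S.\arabic*),leftmargin=*]
\item\label{s:scale} Choose a scale at which confinement weakens. It may weaken gradually over arbitrarily many scales, and the choice among them could encode the sample. We tie the choice to one bit of a counter attached to a single operator.
\item\label{s:flat} At that scale, follow a resolvent path to a point near which the operator is almost constant along some free direction.
\item\label{s:round} Round one coordinate for each such direction and solve again for the others. A determinant potential keeps the fixed coordinates well conditioned and limits the number of rounds to $O(d\log 2d)$.
\item\label{s:count} Show that a random guesser, who knows the larger family but neither the subfamily nor its weights, reproduces each output with probability $M^{-O(d\log 2d)}$. The costs of locating the successive balls are ratios of volumes, and they telescope.
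\end{enumerate}

\section{Algorithms}

We first treat bounded operators.

\begin{assumption}\label{ass}
Each $A_z$ is maximal monotone with values in $b\ball$. For all $x$ and all unit vectors $v$, $\Var\bigl(h_{A_Z(x)}(v)\bigr)\le\sigma^2$.
\end{assumption}

The second condition always holds with $\sigma=b$. For single-valued operators it says that the covariance of $A_Z(x)$ is at most $\sigma^2I$. We absorb the constraint into the unit operators
\[
\widetilde A_z:=\frac1{4b}\bigl(A_z+3b\,\partial\dist(\cdot,X)\bigr).
\]

\begin{algorithm}[Deterministic rounding]\label{alg}
\mbox{}
\begin{description}[nosep]
\item[Input:] the sample and any point $x^0\in X$, which may depend on the sample.
\item[Certify:] choose $a\in A_{P_n}(x^0)$ and $\nu\in N_X(x^0)$ with $\norm{a+\nu}=\res_{P_n}(x^0)$.
\item[Return:] the rounded solution $\widehat x_n$ for $\bigl(\widetilde A_{P_n},(a+\nu)/(4b)\bigr)$, where $M$ is the least power of two exceeding $\max\{2n,2^{10}d^2\}$.
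\end{description}
\end{algorithm}

The guarantees hold however the choices here and in Section~\ref{sec:proof} are made. Making them by a fixed rule that depends only on $P_n$ and $x^0$ gives a deterministic, permutation-invariant procedure.

\begin{theorem}\label{thm:alg}
Let Assumption~\ref{ass} hold. With probability at least $1-\xi$, simultaneously for all inputs $x^0\in X$, Algorithm~\ref{alg} returns a point $\widehat x_n\in X$ with
\[
\res_P(\widehat x_n)\le\res_{P_n}(x^0)+C\Bigl(\sigma\sqrt{\frac\Delta n}+\frac{b\Delta}{n}\Bigr).
\]
\end{theorem}

\begin{proof}
On $X$ we have $\partial\dist(x,X)=N_X(x)\cap\ball$, and off $X$ this set is a single unit vector. Because $\res_{P_n}(x^0)\le b$, we have $\norm\nu\le2b$, so $(a+\nu)/(4b)\in\widetilde A_{P_n}(x^0)$. By Theorem~\ref{thm:main}(i), the set $4b\widetilde A_{P_n}(\widehat x_n)$ has an element of norm at most $\res_{P_n}(x^0)+4b/M<2b$. Off $X$, all its elements would have norm at least $2b$. Thus $\widehat x_n\in X$ and $\res_{P_n}(\widehat x_n)\le\res_{P_n}(x^0)+2b/n$.

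Apply Theorem~\ref{thm:uniform} to the operators $\widetilde A_z$ and the functions $f_j(x,z)=h_{A_z(x)}(v_j)$, where the $v_j$ form a $1/n$-net of the sphere with at most $(3n)^d$ points. These support functions are $b$-Lipschitz in $v$, so with probability at least $1-\xi$,
\[
\max_{x\in\net_n}d_H\bigl(A_{P_n}(x),A_P(x)\bigr)\le C\bigl(\sigma\sqrt{\Delta/n}+b\Delta/n\bigr).
\]
Finally, $\widehat x_n\in\net_n$, and $\res_P(x)\le\res_{P_n}(x)+d_H(A_{P_n}(x),A_P(x))$ on $X$.
\end{proof}

When $\sigma\sqrt d\le b/2$, the leading term is optimal up to logarithms, even among randomized estimators. To see this, let $X=\R^d$, let $\pi$ be the projection onto $\frac b2\ball$, and take $A_z(x)=\pi(x)-z$ with $z\in\{\pm\sigma\}^d$. The residual at $x$ is the error of $\pi(x)$ as an estimate of $\E[Z]$, and the minimax error in that problem is of order $\sigma\sqrt{d/n}$.

\subsection{Proof of Theorem~\ref{thm:uniform}}

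Center the functions, so that $Pf_j(x,\cdot)=0$ and $|f_j|\le2b$. Let $P_n'$ be the empirical distribution of an independent sample $Z_1',\dots,Z_n'$. Let $\net'$ be the set that Theorem~\ref{thm:main} assigns to all $2n$ operators. It contains $\net_n$, and swapping any $Z_i$ with $Z_i'$ leaves it unchanged.

For $f=f_j(x,\cdot)$, put $Q=P_nf^2+P_n'f^2$. Apply Hoeffding's inequality to independent random swaps, and take a union bound using Theorem~\ref{thm:main}(iii). Outside an event $E$ of probability at most $\xi/2$, all $x\in\net'$ and all $j$ satisfy
\[
|P_nf-P_n'f|\le\sqrt{4tQ/n}
\quad\text{and}\quad
P_nf^2-P_n'f^2\le\sqrt{8b^2tQ/n}\le Q/2+4b^2t/n.
\]
The second inequality gives $Q\le4P_n'f^2+8b^2t/n$.

Suppose that the first sample violates the theorem, and fix a violating $f$. By the inequalities of Chebyshev and Markov, with conditional probability at least $\frac12$ we have both $|P_n'f|\le2\sigma/\sqrt n$ and $P_n'f^2\le4\sigma^2$. When they hold, $E$ must occur, since otherwise
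\[
|P_nf|\le2\sigma/\sqrt n+8\sigma\sqrt{t/n}+\sqrt{32}\,bt/n .
\]
A violation therefore has probability at most $2\,\mathbb P(E)\le\xi$. \qed

\subsection{Convex minimization: proof of Corollary~\ref{cor:convex}}

Let $b=s\sqrt{n/\Delta}$. Set $A_z=\partial\ell_z$ if $L(z)\le b$, and $A_z=0$ otherwise. Then Assumption~\ref{ass} holds with $\sigma=s$, and for every $x$,
\[
d_H\bigl(A_P(x),\partial F_P(x)\bigr)\le\E\bigl[L(Z)1\{L(Z)>b\}\bigr]\le s^2/b.
\]
Let $x^0$ minimize the sum of the retained sample losses over $X$, so that its empirical residual is zero. Run Algorithm~\ref{alg} and apply Theorem~\ref{thm:alg}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We record three geometric facts and set up the procedure, and then carry out steps~\ref{s:scale}--\ref{s:count} in order.

\subsection{Local ranges of monotone operators}

Unit operators have full domain, closed graph, and compact convex values. Their nonnegative combinations are maximal monotone, and remain so after adding the normal cone of an affine subspace~\cite[Ch.~12]{RW}. For $J\subset\{1,\dots,d\}$, let $\Pi$ be the orthogonal projection onto the coordinate subspace $\R^J$. Minty's theorem shows that for any such combination $A$, any $x,y\in\R^d$, and any $\gamma>0$, there is a pair $(x',y')$ with
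\begin{equation}\label{eq:resolvent}
x'=x+\gamma\,\Pi(y-y'),\qquad y'\in A(x').
\end{equation}
For unit operators $A_i$ and coefficients $c_i\ge0$ with sum $|c|$, define
\[
A_c=\sum_ic_iA_i,\qquad K_i(x,r)=\conv A_i\bigl(B(x,r)\bigr),\qquad K_c(x,r)=\sum_ic_iK_i(x,r).
\]
The sets $K_c(x,r)$ are compact and convex, and they increase with the ball $B(x,r)$. As $r\downarrow0$, they decrease to $K_c(x,0)=A_c(x)$.

\begin{lemma}\label{lem:mono}
If $y\in K_c(x,r)$ and $y'\in K_c(x',r')$, then $\ip{y'-y}{x'-x}\ge-2|c|(r+r')$.
\end{lemma}

\begin{proof}
Let $a\in A_i(p)$ and $a'\in A_i(p')$, where $p\in B(x,r)$ and $p'\in B(x',r')$. Since $\ip{a'-a}{p'-p}\ge0$ and $\norm{a'-a}\le2$, we have $\ip{a'-a}{x'-x}\ge-2(r+r')$. This inequality passes to convex hulls, and we sum over $i$.
\end{proof}

\begin{lemma}\label{lem:locate}
Suppose that $\Pi y+t\,\Pi\ball\subset\Pi K_c(x,r)$, where $t>0$ and $r\ge0$. Then the set of $a\in x+\R^J$ with $\Pi y\in\Pi A_c(a)$ is non-empty and lies in $B(x,2|c|r/t)$.
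\end{lemma}

\begin{proof}
Let $a\in x+\R^J$ with $a\ne x$, and let $y'\in A_c(a)$ satisfy $\ip{y'-y}{a-x}\le0$. Choose $g\in K_c(x,r)$ with $\Pi g=\Pi y+t(a-x)/\norm{a-x}$. Lemma~\ref{lem:mono} gives
\[
-2|c|r\le\ip{y'-g}{a-x}\le-t\norm{a-x}.
\]
This proves the distance bound for every solution. It proves the same bound for the points $x'$ in~\eqref{eq:resolvent}. Hence $\Pi y'\to\Pi y$ as $\gamma\to\infty$, and any limit point of the $x'$ is a solution.
\end{proof}

\begin{lemma}\label{lem:volume}
Let $K'\subset K$ be convex bodies in $\R^d$ with widths $\omega'$ and $\omega$ along $v$. Then $\vol K\ge\frac{\omega}{d\omega'}\vol K'$.
\end{lemma}

\begin{proof}
Some section of $K'$ orthogonal to $v$ has area at least $\vol K'/\omega'$. The body $K$ contains two cones over this section, on opposite sides of it, whose heights sum to $\omega$.
\end{proof}

\subsection{The state of the procedure}

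A \emph{scale} is a number $2^j$ with $j\in\mathbb Z$. We fix the constants
\[
\delta=M^{-4},\qquad\tau=M^{-10},\qquad\epsilon_0=M^{-12},\qquad W=M^{17}.
\]
Each round chooses a scale $\lambda$ and then uses the three smaller scales
\[
\mu=\lambda M^{-56},\qquad\beta=\lambda M^{-63},\qquad\rho^+=\lambda M^{-68}.
\]

Write $A^{\rm in}$ and $u^{\rm in}$ for the operator and target in part (i) of the theorem. Adjoin $A_0=\partial\norm{\cdot}$ to $\fam$, put $\eta=1/(4M)$, and define
\[
A=A_w:=(1-\eta)A^{\rm in}+\eta A_0,\qquad K=K_w,\qquad u_1=(1-\eta)u^{\rm in}.
\]
The weights $w$ sum to one. The state of the procedure consists of a pair $(x,u)$ with $u\in A(x)$, a scale $\rho$, a set $I$ of fixed coordinates, and a list $\mathcal V$ of unit vectors. The set $J$ is always the complement of the current $I$. We maintain two invariants:
\begin{gather}
K(x,\rho)\text{ has width at most }\delta\text{ along each }v\in\mathcal V,\label{eq:inv1}\\
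\norm y\le M\Bigl(\norm{\Pi y}+\max_{v\in\mathcal V}|\ip vy|\Bigr)\quad\text{for all }y\in\R^d.\label{eq:inv2}
\end{gather}
Together they let us control the whole residual through its free coordinates.

Initially $I$ and $\mathcal V$ are empty, so both invariants hold. For large $r$ we have $u_1+\eta\ball\subset K(0,r)$, and Lemma~\ref{lem:locate} provides $x_1$ with $u_1\in A(x_1)$. We start from $(x_1,u_1)$ and any scale $\rho_1$ for which $u_1+\eta\ball\subset K(x_1,\rho_1)$.

\subsection{Step~\ref{s:scale}: choosing the scale}\label{sec:scale}

If $J$ is empty, the procedure returns $x$. Otherwise define the \emph{depth}
\[
D(r)=\min\bigl\{h_{K(x,r)}(v)-\ip uv:\ v\in\R^J,\ \norm v=1\bigr\}.
\]
Thus $D(r)\ge t$ exactly when $\Pi u+t\,\Pi\ball\subset\Pi K(x,r)$. The depth is nonnegative and non-decreasing, and $D(r)\to D(0)$ as $r\downarrow0$. If $D(0)\ge\delta$, the procedure again returns $x$. In these two situations we call the round \emph{terminal}.

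The other rounds use counters. Fix once and for all a $\delta/2$-net $G$ of $\ball$ with $|G|\le(5/\delta)^d$. Then $|G|<2^{\bar p}$ for $\bar p=5d\log_2M$, and $M\ge2^{10}d^2$ implies $5+3\bar p\le M$. Define
\[
n_i(x,r)=\bigl|G\cap\bigl(K_i(x,r)+\tfrac\delta2\ball\bigr)\bigr|,
\]
which increases with the ball $B(x,r)$. If $r<r'$ and $n_i(x,r)=n_i(x,r')$, then $K_i(x,r')\subset K_i(x,r)+\delta\ball$. Consequently,
\begin{equation}\label{eq:counter}
D(r')>D(r)+\delta\quad\Longrightarrow\quad n_i(x,r')>n_i(x,r)\ \text{ for some $i$ with }w_i>0.
\end{equation}
For $p\ge1$, let $T_p(k)=2^p\lfloor k/2^p\rfloor+2^{p-1}$ be the midpoint of the dyadic block of length $2^p$ that contains $k$. We choose $\lambda$ according to three cases.

\paragraph{Case (a): $D(\rho)<M\delta$.} Set $\lambda=\rho$. This case does not occur in the first round, where $D(\rho_1)\ge\eta$.

\medskip
When $D(\rho)\ge M\delta$, let $\lambda^{(l)}$ be the largest scale with $D(\lambda^{(l)})<l\delta$, for $1\le l\le M$. It exists because $D(0)<\delta$. It satisfies $2\lambda^{(l)}\le\rho$ and $D(2\lambda^{(l)})\ge l\delta$. Put $\kappa_0=W\lambda^{(1)}$.

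\paragraph{Case (b): $D(\rho)\ge M\delta$ and $D(\kappa_0)\ge4\delta$.} Set $\lambda=\lambda^{(1)}$ and $\Lambda=\kappa_0$.

\paragraph{Case (c): $D(\rho)\ge M\delta$ and $D(\kappa_0)<4\delta$.} Here the depth changes slowly. For $l\ge5$, let $p_l$ be the least integer $p\ge0$ such that
\[
\lfloor n_i(x,\kappa_0)/2^p\rfloor=\lfloor n_i(x,2\lambda^{(l)})/2^p\rfloor\quad\text{for all $i$ with }w_i>0.
\]
The sequence $p_l$ is non-decreasing, and~\eqref{eq:counter} gives $1\le p_l\le\bar p$. So there is an $l$ with $5\le l\le M-3$ and $p_l=p_{l+3}=:p$. By minimality of $p$, some $i$ with $w_i>0$ satisfies
\[
n_i(x,\kappa_0)<n^*\le n_i(x,2\lambda^{(l)}),\qquad\text{where }n^*=T_p(n_i(x,\kappa_0)).
\]
Let $\kappa\in[\kappa_0,\lambda^{(l)}]$ be the largest scale with $n_i(x,\kappa)<n^*$. Set $\lambda=\kappa/W$ and $\Lambda=2\lambda^{(l+3)}$. Because $p_{l+3}=p$, we have
\begin{equation}\label{eq:tick}
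\begin{gathered}
n_i(x,W\lambda)<n^*\le n_i(x,2W\lambda),\\
n^*=T_p(k)\quad\text{whenever}\quad n_i(x,W\lambda)\le k\le n_i(x,\Lambda).
\end{gathered}
\end{equation}

In all three cases, $\lambda\le\rho$ and $D(\lambda)<M\delta$. In cases (b) and (c) we have $\lambda\ge\lambda^{(1)}$, and the definitions give
\begin{equation}\label{eq:depths}
D(2\lambda)\ge\delta,\qquad D(\Lambda)\ge D(\lambda)+3\delta,\qquad W\lambda\le\Lambda\le W\rho.
\end{equation}

\subsection{Step~\ref{s:flat}: finding a flat direction}

The next lemma moves to a point where the local range is very thin. It changes the projected target by at most $D(\lambda)+\delta$. By~\eqref{eq:depths}, the new target therefore remains well inside $\Pi K(x,\Lambda)$, which the counting argument will need.

\begin{lemma}\label{lem:flat}
There are $\bar x\in x+\R^J$, $\bar u\in K(x,\lambda)$, and a unit vector $v\in\R^J$ such that $\norm{\bar x-x}\le\lambda/2$ and the following hold.
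\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\norm{\Pi(\bar u-u)}\le D(\lambda)+\delta$.
\item $\ip{g-\bar u}{x'-\bar x}\ge-2r-\tau\beta$ for all $x'$, all $r\ge0$, and all $g\in K(x',r)$.
\item $|\ip{g-\bar u}{v}|\le\tau$ for all $g\in K(\bar x,\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_0$ attain the minimum defining $D(\lambda)$, and put $t=D(\lambda)+\delta\le2M\delta$. For $0<\gamma\le\lambda$, use~\eqref{eq:resolvent} to find
\[
x_\gamma=x+\gamma r_\gamma,\qquad r_\gamma=\Pi(u+tv_0-u_\gamma),\qquad u_\gamma\in A(x_\gamma).
\]
The vectors $r_\gamma$ and $\Pi(u_\gamma-u)$ sum to $tv_0$, and their inner product is nonnegative by monotonicity. So both have norm at most $t$. In particular, $\norm{x_\gamma-x}\le\lambda/2$ and $u_\gamma\in K(x,\lambda)$, which gives $\ip{r_\gamma}{v_0}\ge t-D(\lambda)=\delta$.

For $\gamma<\gamma'$ we have
\[
\Pi(u_{\gamma'}-u_\gamma)=r_\gamma-r_{\gamma'},\qquad x_{\gamma'}-x_\gamma=(\gamma'-\gamma)r_{\gamma'}-\gamma(r_\gamma-r_{\gamma'}).
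\]
Monotonicity and the Cauchy--Schwarz inequality then yield
\begin{equation}\label{eq:path}
\gamma\norm{r_\gamma-r_{\gamma'}}\le(\gamma'-\gamma)t,\qquad\norm{x_{\gamma'}-x_\gamma}\le2(\gamma'-\gamma)t.
\end{equation}
The distance $\norm{x_\gamma-x}$ is at most $\lambda\delta/2$ at $\gamma=\lambda/(4M)$ and at least $\lambda\delta$ at $\gamma=\lambda$. Cut this interval of $\gamma$ into $M^{40}$ equal pieces. On some piece $[\gamma,\gamma']$, the displacement $s=\norm{x_{\gamma'}-x_\gamma}$ is at least $\frac12\lambda\delta M^{-40}$. Together with~\eqref{eq:path}, this gives
\[
\lambda M^{-45}\le s\le\lambda M^{-40},\qquad\norm{\Pi(u_{\gamma'}-u_\gamma)}\le M^{-40}.
\]

Let $(\bar x,\bar u)$ be the midpoint of $(x_\gamma,u_\gamma)$ and $(x_{\gamma'},u_{\gamma'})$, and let $v=(x_{\gamma'}-x_\gamma)/s$. Part (i) follows by convexity of the norm. For (ii), average the inequalities of Lemma~\ref{lem:mono} at the two endpoints:
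\[
\ip{g-\bar u}{x'-\bar x}\ge-2r-\tfrac14\ip{u_{\gamma'}-u_\gamma}{x_{\gamma'}-x_\gamma}\ge-2r-\lambda M^{-80}\ge-2r-\tau\beta .
\]
For (iii), the same lemma gives $\ip{u_\gamma}{v}-4\mu/s\le\ip gv\le\ip{u_{\gamma'}}{v}+4\mu/s$. Hence $|\ip{g-\bar u}{v}|\le M^{-40}+4M^{-11}\le\tau$.
\end{proof}

\subsection{Step~\ref{s:round}: rounding coordinates}

Regard $\mathcal V$ as the rows of a matrix $V$ with columns $b_1,\dots,b_d$. As long as some unit vector $v'\in\R^J$ satisfies
\begin{equation}\label{eq:test}
h_{K(\bar x,\beta)}(v')-\ip{\bar u}{v'}\le\tau,
\end{equation}
perform the following operations.
\begin{description}
\item[Fix:] append $v'$ to $\mathcal V$, and move to $I$ a coordinate $j\in J$ with $|v'_j|\ge d^{-1/2}$.
\item[Release:] while some $j\in I$ has $b_j$ within distance $1/(4\sqrt d)$ of the span of the other columns indexed by $I$, move $j$ to $J$.
\end{description}
By Lemma~\ref{lem:flat}(iii), the loop runs at least once.

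\begin{lemma}\label{lem:pivot}
Over all rounds together, there are at most $q:=2d\log_2(2d)$ fixes and releases. After each pass through the loop,~\eqref{eq:inv2} holds.
\end{lemma}

\begin{proof}
Let $\Psi$ be $(2\sqrt d)^{|I|}$ times the volume of the parallelepiped spanned by $\{b_j\}_{j\in I}$. Initially $\Psi=1$. A new row vanishes on $I$, so the newly fixed column is at distance at least $d^{-1/2}$ from the span of the old ones. A fix therefore at least doubles $\Psi$, and so does a release. After $k\ge1$ operations, the columns have norm at most $\sqrt k$, whence $2^k\le(4dk)^{d/2}$. Since $\log_2(k/d)\le k/d$, this gives $k\le q$.

When no release is possible, each $y$ supported on $I$ satisfies $|y_j|\le4\sqrt d\,\norm{Vy}$ for all $j$, so $\norm y\le4d\norm{Vy}$. For general $y$, apply this to $y-\Pi y$:
\[
\norm y\le\norm{\Pi y}+4d\sqrt q\Bigl(\max_{v'\in\mathcal V}|\ip{v'}{y}|+\norm{\Pi y}\Bigr).
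\]
As $q\le2d^2\le M/512$, inequality~\eqref{eq:inv2} follows.
\end{proof}

In particular, the procedure ends after at most $q+1$ rounds. For the rest of this step, $\Pi$ denotes the updated projection. When the loop ends, no direction satisfies~\eqref{eq:test}, so
\begin{equation}\label{eq:stiff}
\Pi\bar u+\tau\,\Pi\ball\subset\Pi K(\bar x,\beta).
\end{equation}

Let $\bar v$ be the average of the vectors appended in this round. Form $\widetilde x$ from $\bar x+\frac\beta2\bar v$ by rounding each coordinate in $I$ that was fixed during this round to a nearest multiple of $\beta M^{-11}$. The other coordinates in $I$ stayed fixed throughout the round, so they agree with those of $x$. Finally, use~\eqref{eq:resolvent} to solve
\[
x^+=\widetilde x+\tfrac\beta8\,\Pi(\bar u-u^+),\qquad u^+\in A(x^+).
\]
The next round starts from $(x^+,u^+)$ with scale $\rho^+$.

\begin{lemma}\label{lem:round}
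The new state satisfies~\eqref{eq:inv1}. Moreover, $\norm{u^+-u}\le3M^2\delta$, and
\begin{equation}\label{eq:nested}
B(x^+,2\rho^+)\subset B(\bar x,\beta)\subset B(x,\lambda)\subset B(x,\rho).
\end{equation}
\end{lemma}

\begin{proof}
Rounding moves the point by at most $\tau\beta$. Thus every $g\in K(\bar x,\beta)$ satisfies
\begin{equation}\label{eq:slide}
\ip{g-\bar u}{\widetilde x-\bar x}\le\tfrac\beta2\ip{g-\bar u}{\bar v}+2\tau\beta\le3\tau\beta,
\end{equation}
where the second inequality uses~\eqref{eq:test}. We have $\norm{x^+-\bar x}\le\beta/2+\tau\beta+\beta/4\le\beta$, so~\eqref{eq:slide} applies to $g=u^+$. Lemma~\ref{lem:flat}(ii) gives
\[
-\tau\beta\le\ip{u^+-\bar u}{x^+-\bar x}\le3\tau\beta-\tfrac\beta8\norm{\Pi(u^+-\bar u)}^2.
\]
Hence $\norm{\Pi(u^+-\bar u)}\le6M^{-5}$ and $\norm{x^+-\widetilde x}\le\rho^+$. This proves~\eqref{eq:nested}, because $B(x^+,2\rho^+)\subset B(\widetilde x,3\rho^+)\subset B(\bar x,\beta)$.

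Now let $g\in K(\widetilde x,3\rho^+)$. By Lemma~\ref{lem:flat}(ii) and the first inequality in~\eqref{eq:slide},
\[
\ip{g-\bar u}{\bar v}\ge-12M^{-5}-6\tau.
\]
The left side is an average of at most $q\le M/512$ terms $\ip{g-\bar u}{v'}$, each at most $\tau$. Therefore
\begin{equation}\label{eq:newflat}
|\ip{g-\bar u}{v'}|\le\delta/2\quad\text{for every newly appended }v'.
\end{equation}
This proves~\eqref{eq:inv1} for the new directions. For the old ones it follows from~\eqref{eq:nested}.

The vectors $u$, $\bar u$, and $u^+$ all lie in $K(x,\rho)$. The old invariants and Lemma~\ref{lem:flat}(i) give $\norm{\bar u-u}\le M(2M\delta+\delta)$. The new version of~\eqref{eq:inv2}, combined with the old version of~\eqref{eq:inv1} and with~\eqref{eq:newflat}, gives $\norm{u^+-\bar u}\le M(6M^{-5}+\delta)$. The sum is at most $3M^2\delta$.
\end{proof}

Define $\net_M(\fam)$ to be the set of all outputs of the procedure, over all convex combinations, all targets, and all permitted choices. A run uses only operators of positive weight, so every run for $\fam$ is also a run for any $\fam'\supset\fam$. This proves part (ii) of the theorem.

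For part (i), the final pair $(\widehat x,\widehat u)$ satisfies $\norm{\widehat u-u_1}\le3qM^2\delta\le1/(64M)$. Write $\widehat u=(1-\eta)a+\eta a_0$ with $a\in A^{\rm in}(\widehat x)$ and $\norm{a_0}\le1$. Then
\[
\norm{a-u^{\rm in}}\le\frac{\eta+1/(64M)}{1-\eta}\le\frac1M.
\]

\subsection{Step~\ref{s:count}: counting the outputs}

Fix $\fam$, which has at most $M$ members once $A_0$ is included. We describe a random experiment that depends only on $\fam$ and returns each point of $\net_M(\fam)$ with probability at least $M^{-Cq}$. These probabilities sum to at most one, so part (iii) will follow. The experiment is only a device for counting and plays no part in the estimator.

Let $\mathbf A=\sum_iA_i$ and $\bK=\sum_iK_i$ be the unweighted sums over the whole family. Put $\bK^+=\bK+\epsilon_0\ball$. For the weights $w$ of any run,
\begin{equation}\label{eq:summand}
\bK(x,r)=K_w(x,r)+K_{1-w}(x,r).
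\end{equation}

\paragraph{The guesser.} The guesser keeps a set $I$, values for the coordinates in $I$, its previous scale, and a convex body $H$. Initially $I=\emptyset$ and $H=(M+\epsilon_0)\ball$. It repeats the following steps, and aborts if one of them is impossible.
\begin{enumerate}[leftmargin=*]
\item Draw $Y$ and $Y'$ independently and uniformly from $H$. Let $a$ be the point of least norm that has the stored coordinates on $I$ and satisfies $\Pi Y\in\Pi\mathbf A(a)$. With probability $\frac12$, return $a$.
\item Form the following \emph{markers}, omitting any that are undefined:
\begin{enumerate}[label=(m\arabic*),leftmargin=*]
\item the previous scale;
\item each scale $s$ such that, for some $i$, the integer $\lfloor\log_2\vol(K_i(a,\cdot)+\epsilon_0\ball)\rfloor$ differs at $s$ and $2s$;
\item the least scale $\varrho$ with $Y'\in\bK^+(a,\varrho)$;
\item for each $i$ and each $1\le p\le\bar p$, the largest scale $s$ with $n_i(a,s)<T_p(n_i(a,\varrho/4))$.
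\end{enumerate}
Choose $\lambda$ uniformly among the scales within a factor $M^{70}$ of a marker.
\item Guess uniformly the number of fixes and releases in the round, and then each of these operations. For each newly fixed coordinate $j$, guess uniformly a multiple of $\lambda M^{-74}$ within $W\lambda$ of $a_j$. Set $H=\bK^+(a,W\lambda)$.
\end{enumerate}
The integer in (m2) is monotone in the scale and takes at most $13d\log_2M+2\le M$ values. So there are at most $2M^2+2$ markers, and each discrete guess has at most $M^C$ options.

Fix a run of the procedure with $R\le q+1$ rounds and output $\widehat x$. Let $x_k$, $\rho_k$, and $\lambda_k$ be its quantities in round $k$. By~\eqref{eq:nested}, $\widehat x\in B(x_k,\rho_k)$ for all $k$. We say that the guesser is \emph{on track} at the start of a round if it has not stopped, has guessed all earlier scales, operations, and rounded values correctly, and has found points $a_k$ with
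\begin{equation}\label{eq:track}
\norm{a_k-x_k}\le W\lambda_k/2
\end{equation}
in all earlier rounds. It then knows the affine subspace $x+\R^J$ of the current round. Define
\[
V_k=\vol\bK^+(\widehat x,\rho_k)\ \ (2\le k\le R),\qquad V_{R+1}=\vol\bK^+(\widehat x,0),
\]
and $V_k=\vol((M+\epsilon_0)\ball)$ for $k\le1$.

If the guesser is on track at the start of round $k$, then
\begin{equation}\label{eq:prior}
\bK^+(x_k,3W\rho_k)\subset H\qquad\text{and}\qquad\vol H\le V_{k-2}.
\end{equation}
The inclusion is trivial for $k=1$. For $k\ge2$ it follows from
\[
B(x_k,3W\rho_k)\subset B(x_{k-1},\lambda_{k-1})\subset B(a_{k-1},W\lambda_{k-1}).
\]
The volume bound is trivial for $k\le3$. For $k\ge4$, the last ball above lies in $B(\widehat x,2W\lambda_{k-1})$, and $2W\lambda_{k-1}\le M^{18}\rho_{k-1}\le\rho_{k-2}$.

The next two lemmas concern a round $k$ at whose start the guesser is on track. We drop the index $k$ from the state, and put $\theta=1/(2d)$. Note that $(1-\theta)^d\ge\frac12$ and $\theta\ge512/M$.

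\begin{lemma}[Finding the location]\label{lem:location}
There is a set $U\subset H$ with $\vol U\ge V_{k+1}/2$ such that $Y\in U$ implies~\eqref{eq:track} if $k<R$, and implies $a=\widehat x$ if $k=R$.
\end{lemma}

\begin{proof}
Let $r=2M^5\lambda$ if $k<R$, and $r=0$ if $k=R$. We claim that $\Pi K(x,r)$ contains a translate of $\tau\,\Pi\ball$. In the terminal round, this is the stopping condition. In cases (b) and (c), it follows from $D(2\lambda)\ge\delta$. In case (a), $r$ is twice the previous round's $\beta$, and the claim follows from~\eqref{eq:stiff} and~\eqref{eq:nested} for that round.

By~\eqref{eq:summand}, there is then a point $y_0\in\bK(x,r)$ with $\Pi y_0+\tau\,\Pi\ball\subset\Pi\bK(x,r)$. Define
\[
U=(1-\theta)\bK(x,r)+\theta y_0+\epsilon_0\ball\subset\bK^+(x,r)\subset H.
\]
Its volume is at least $(1-\theta)^d\vol\bK^+(x,r)$, and~\eqref{eq:nested} shows that this is at least $V_{k+1}/2$. For $y\in U$, the set $\Pi\bK(x,r)$ contains the ball in $\R^J$ around $\Pi y$ of radius $\theta\tau-\epsilon_0\ge8M^{-11}$. By Lemma~\ref{lem:locate}, the point $a$ exists and $\norm{a-x}\le M^{12}r/4$. This bound equals $W\lambda/2$ if $k<R$ and zero if $k=R$.
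\end{proof}

It remains to recover $\lambda$, which may be any of unboundedly many scales. Either $a$ lands next to $\bar x$, and the guesser sees some operator's range collapse, or $a$ is separated from $\bar x$, and the separation tells the guesser where to read the counter.

\begin{lemma}[Finding the scale]\label{lem:marker}
Let $k<R$, and suppose that $a$ satisfies~\eqref{eq:track}. There is a set $U'\subset H$, depending on $a$, with $\vol U'\ge V_{k+1}/2$, such that $Y'\in U'$ implies that $\lambda$ is within a factor $M^{70}$ of a marker.
\end{lemma}

\begin{proof}
In case (a), the marker (m1) works, and we take $U'=H$. Assume case (b) or (c), so that~\eqref{eq:depths} holds. Here $J$ is the free set at the start of the round, and $a$, $x$, and $\bar x$ all lie in $x+\R^J$.

\emph{Suppose first that $\norm{a-\bar x}\le\mu/2$.} Let $v$ be the direction in Lemma~\ref{lem:flat}. Along $v$, the set $K(a,\mu/2)\subset K(\bar x,\mu)$ has width at most $2\tau$, while $K(a,4\lambda)\supset K(x,2\lambda)$ has width at least $2\delta$. Widths add under Minkowski sums, the weights sum to one, and $\epsilon_0\le\tau$. So for some $i$, the width of $K_i(a,4\lambda)+\epsilon_0\ball$ is at least $\delta/(2\tau)\ge2d$ times that of $K_i(a,\mu/2)+\epsilon_0\ball$. By Lemma~\ref{lem:volume}, their volumes differ by a factor of at least two. A marker of type (m2) therefore lies in $[\mu/2,2\lambda]$, and we again take $U'=H$.

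\emph{Suppose now that $\norm{a-\bar x}>\mu/2$.} Put
\[
e=\frac{\bar x-a}{\norm{\bar x-a}}\in\R^J,\qquad h=h_{\bK(a,\beta)}(e).
\]
Since $\beta/\mu=M^{-7}$, Lemma~\ref{lem:mono} gives
\begin{equation}\label{eq:separate}
\ip ye\ge h-8M^{-6}\quad\text{for all }y\in\bK(\bar x,\beta).
\end{equation}
Parts (ii) and (i) of Lemma~\ref{lem:flat} give
\[
h_{K(a,\beta)}(e)\le\ip{\bar u}{e}+6M^{-7}\le\ip ue+D(\lambda)+2\delta.
\]
On the other hand, $B(x,\Lambda)\subset B(a,2\Lambda)$, so~\eqref{eq:depths} gives
\[
h_{K(a,2\Lambda)}(e)\ge\ip ue+D(\lambda)+3\delta.
\]
The support function of the second summand in~\eqref{eq:summand} is also non-decreasing in the radius. Hence some $y^*\in\bK(a,2\Lambda)$ has $\ip{y^*}{e}\ge h+\delta$. Define
\[
U'=(1-\theta)\bK(\bar x,\beta)+\theta y^*+\epsilon_0\ball.
\]
By~\eqref{eq:depths} and~\eqref{eq:prior}, we have $U'\subset\bK^+(a,2\Lambda)\subset H$. By~\eqref{eq:nested}, $\vol U'\ge V_{k+1}/2$. By~\eqref{eq:separate}, each $y\in U'$ satisfies
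\[
\ip ye\ge h+\theta\delta-8M^{-6}-\epsilon_0>h+\epsilon_0,
\]
so $y\notin\bK^+(a,\beta)$. Thus, when $Y'\in U'$, the marker (m3) exists and satisfies $\beta<\varrho\le2\Lambda$.

If $\varrho\le8W\lambda$, this marker is within the required factor of $\lambda$. Otherwise $\Lambda>W\lambda$, so the round is in case (c), and~\eqref{eq:track} gives
\[
B(x,W\lambda)\subset B(a,\varrho/4)\subset B(x,\Lambda).
\]
For the pair $(i,p)$ that the procedure chose,~\eqref{eq:tick} now shows that $T_p(n_i(a,\varrho/4))=n^*$. Using~\eqref{eq:track} and~\eqref{eq:tick} once more,
\[
n_i(a,W\lambda/2)\le n_i(x,W\lambda)<n^*\le n_i(x,2W\lambda)\le n_i(a,4W\lambda).
\]
The marker (m4) for this pair therefore lies in $[W\lambda/2,2W\lambda]$.
\end{proof}

We now combine the rounds. Each rounded coordinate of $\widetilde x$ is a multiple of $\beta M^{-11}=\lambda M^{-74}$ and lies within $\lambda$ of the corresponding coordinate of $x$. By~\eqref{eq:track}, it is among the guesser's options. By Lemma~\ref{lem:pivot}, the whole run requires $O(q)$ discrete guesses. Since $Y'$ is independent of $Y$, the two lemmas and~\eqref{eq:prior} show that the guesser stays on track and returns $\widehat x$ with probability at least
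\[
M^{-Cq}\prod_{k=1}^R\Bigl(\frac{V_{k+1}}{2V_{k-2}}\Bigr)^2
\ge M^{-Cq}\,4^{-R}\Bigl(\frac{\epsilon_0}{M+\epsilon_0}\Bigr)^{6d}.
\]
Here the product telescopes, and every $V_k$ lies between $\vol(\epsilon_0\ball)$ and $\vol((M+\epsilon_0)\ball)$. Because $R\le q+1$ and $d\le q$, the right side is at least $M^{-C'q}$ for a numerical constant $C'$. This proves part (iii) and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Discussion}

Convex losses can have subdifferentials of infinite VC dimension, and their empirical minimizers can encode the entire sample. Theorem~\ref{thm:main} shows that an estimator can avoid this complexity. After a change of order $1/n$ in the empirical residual, $\widetilde O(d)$ bits describe the solution, whatever the losses, weights, and target. The same statement gives the deterministic estimator and a uniform law for all of its possible outputs.

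Two limitations remain. The first is computational. The procedure has only $O(d\log 2d)$ rounds, but a round uses exact resolvents, convex hulls of local ranges, and counters over exponentially large nets. Some exact computation is unavoidable, as the loss $\norm{x-\theta}$ shows.

\begin{question}
Can a deterministic procedure achieve the guarantee of Theorem~\ref{thm:alg} with polynomially many calls to an oracle for resolvents of weighted empirical operators on affine subspaces?
\end{question}

The second is that we do not determine the sharp dependence on dimension when only a Lipschitz bound is known. The term $\sigma\sqrt{d/n}$ is necessary when the noise is spread over all directions, but the mean estimation argument after Theorem~\ref{thm:alg} does not apply when $\sigma$ is comparable to $b$. The count in Theorem~\ref{thm:main} is nearly optimal, so an improvement in that regime would need more than a union bound over all rounded solutions.

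\begin{question}
For $1$-Lipschitz convex losses, do deterministic and randomized estimators have the same minimax residual, up to logarithmic factors, for all $n$ and $d$?
\end{question}

\end{document}
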